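# Gibbs Sampling from Zero Fails in the Easy Phase of Large-Rank Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse principal component analysis in dimension $N$, with the $r$-variate Gauss–Bernoulli prior of density $\rho$ and noise variance $\Delta$. For $\Delta<\rho^2$, plain PCA correlates with the signal. We prove that the single-site Gibbs sampler for the exact posterior, started at zero, can fail however small the noise is. For all $0<\Delta<\rho<1$ and $\varepsilon>0$, if $r$ is a large enough constant and $N\to\infty$, then with probability at least $1-\varepsilon$ its overlap with the signal stays below $\varepsilon$ for $e^{cN}$ steps. The posterior has a free energy well, and the main task is to show that the sampler falls into it. We do so by computing its entropy production.

## I. Introduction

Let $X_*\in\mathbb R^{N\times r}$ have independent rows with law $P_0=(1-\rho)\delta_0+\rho\,\mathcal N(0,I_r)$. The observation is
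$$Y=\frac1{\sqrt N}X_*X_*^\top+W,$$
where $W$ is symmetric, with independent $\mathcal N(0,\Delta)$ entries above the diagonal and $\mathcal N(0,2\Delta)$ entries on it. This is the Gauss–Bernoulli model of Lesieur, Krzakala and Zdeborová [1], with the orthogonally invariant convention for the diagonal.

Taking $N\to\infty$ and then $r\to\infty$, they found two thresholds. Estimation is possible for $\Delta<\rho$, and approximate message passing (AMP) succeeds for $\Delta<\rho^2$. The second range is the easy phase. There, the projector $\Pi$ onto the top $r$ eigenvectors of $Y$ already satisfies $\|\Pi X_*\|_F^2/\|X_*\|_F^2\to1-\Delta/\rho^2$, for every fixed $r$ [2].

The standard general method for computing a Bayes estimator is the *Gibbs sampler*. At each step it picks a row uniformly at random and redraws it from its posterior law given the other rows. We ask two questions. (Q1) Started, like AMP, at the prior mean, does it reach the threshold of AMP? (Q2) If not, is there a noise level, independent of the rank, below which it works? Both answers are negative.

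**Theorem 1.** *Let $0<\Delta<\rho<1$ and $0<\varepsilon<1$. There are $c>0$ and $r_0$, depending only on $\rho,\Delta,\varepsilon$, such that for every fixed $r\ge r_0$ the following holds with probability tending to one over $(X_*,W)$ as $N\to\infty$. With probability at least $1-\varepsilon$, the Gibbs sampler started at $X^0=0$ satisfies, for all $t\le e^{cN}$,*
$$\frac1N\|(X^t)^\top X_*\|_F\le\varepsilon,\qquad \#\{i:x_i^t\ne0\}\le(\Delta+\varepsilon)N .$$

On this event, every average $\hat M$ of the sampled matrices $X^t(X^t)^\top$ satisfies
$$N^{-2}\|\hat M-X_*X_*^\top\|_F^2\ge N^{-2}\|X_*X_*^\top\|_F^2-2\varepsilon^2 .$$
It is therefore essentially no better than zero, even at noise levels where PCA captures 99% of the signal. As $r\to\infty$, the noise threshold of AMP stays at $\rho^2$, while every fixed $\Delta\in(0,\rho)$ eventually defeats the sampler.

### A. Motivation and background

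The formula of [1] for the optimal error has since been proved [3]. For rank one, AMP is known to be optimal among polynomials of degree $o(N)$, under a stability condition [4]. Much less is known about sampling.

Simulations in [5] suggested that Monte Carlo and message passing share a threshold. Antenucci, Franz, Urbani and Zdeborová [6] reopened the question, after a replica computation showed that glassy states survive into the easy phase of sparse PCA. Dynamical mean-field equations then predicted a gap for Langevin dynamics in a matrix-tensor model [7].

The closest rigorous results for sparse PCA establish free energy wells [8], [9], [10], in some cases inside the easy phase [10]. They show that a chain is slow from a suitably chosen start inside the well. They do not say where a chain goes from a prescribed start, and the distinction matters. For a spherical prior, Langevin dynamics can be exponentially slow from the worst start and fast from a symmetric one [11].

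Chen, Mossel and Zadik [12] did prove failure from the empty start, for the Metropolis process on planted cliques at a range of temperatures. That chain does not target the posterior. To our knowledge, Theorem 1 is the first exponential lower bound in the easy phase of sparse PCA for the Bayes-optimal Gibbs sampler from a fixed, data-independent start.

The mechanism is specific to the large-rank limit of [1]. A support that is uncorrelated with the signal and larger than $\Delta N$ by a constant factor has likelihood $e^{-\Omega(rN)}$. On a typical smaller support, the signal lies below the spectral threshold. This creates a well (Section II).

The state $0$ has much less weight than the bottom of the well, so the usual bottleneck argument does not apply to it. We must show that the sampler fills its support in a nearly uniformly random way (Section III). We use three classical ideas: time reversal of paths [13], control of local equilibrium by entropy production [14], and Stein's equation [15].

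## II. From the posterior to a well

### A. Notation

The posterior is proportional to the finite measure
$$\nu(dX)=e^{H(X)}\prod_iP_0(dx_i),\qquad H(X)=\frac12\operatorname{tr}(X^\top JX)-\frac{\|X^\top X\|_F^2}{4\Delta N},\qquad J=\frac{Y}{\Delta\sqrt N}.$$
The kernel $P_j$ that redraws row $j$ is reversible for $\nu$. Step $t$ of the sampler applies $P_{j_t}$, with $j_t$ uniform in $\{1,\dots,N\}$.

A state $X$ has a *support* $T$, its set of nonzero rows, and a *level* $\ell=|T|$. We write
$$a=\frac{\ell}{\Delta N},\quad A=\frac{X^\top X}{\Delta N},\quad \Theta=A-aI,\quad B=JX,\quad R=\frac{X^\top X_*}{N}.$$
Let $\beta_\ell=\binom N\ell\rho^\ell(1-\rho)^{N-\ell}$, so that $\nu(\{0\})=\beta_0$. Let $J_T$ be the principal submatrix of $J$ on $T$, and $\gamma_T$ the standard Gaussian law on $\mathbb R^{T\times r}$. For every real $z$,
$$H-\tfrac12\|X\|_F^2=-\tfrac12\operatorname{tr}X^\top(z-J_T)X+\tfrac{\Delta N}4\Big(r(z-1)^2-\|A-(z-1)I\|_F^2\Big).\tag{1}$$

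We will choose small parameters $\delta$, then $\eta$, then $a_0$. After that $r$ is taken large, and finally $N\to\infty$. The constants $C,\kappa>0$ may depend on $\rho,\Delta,\varepsilon$ and on the parameters already chosen, but **never on $r$ or $N$**. The symbol $o(\cdot)$ refers to $N\to\infty$ at fixed $r$, uniformly over the supports and states concerned. The symbol $o_r(1)$ denotes a quantity independent of $N$ that vanishes as $r\to\infty$. "W.h.p." refers to $(X_*,W)$. Three levels matter:
$$\ell_0=\lceil a_0\Delta N\rceil,\qquad \ell_1=\lfloor(1-\delta)\Delta N\rfloor,\qquad \ell_2=\lceil(1+\delta)\Delta N\rceil .$$

We use two standard Gaussian facts [16]. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $u$ with probability at most $e^{-u^2/2L^2}$. Of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Sudakov–Fernique).

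### B. Spectra of submatrices

Standard tail bounds give, w.h.p.,
$$\|J\|_{\rm op}\le C,\qquad \max_j\sum_iJ_{ij}^4\le C/N,\qquad \max_i|x_{*i}|^2=o(N).\tag{2}$$
Let $\mu_a$ be the semicircle law of variance $a$. For $y>\sqrt a$ and $z=y+a/y$,
$$\int\frac{\mu_a(dx)}{z-x}=\frac1y,\qquad\int\log(z-x)\,\mu_a(dx)=\log y+\frac a{2y^2}.\tag{3}$$
Matrices indexed by $T$ are padded with zeros when needed.

**Lemma 1.** *W.h.p., uniformly over all $T$ and over $f$ in a fixed bounded equicontinuous family, $\operatorname{tr}f(J_T)=\ell\int f\,d\mu_a+o(N)$ and*
$$\sum_{i\notin T}\Big|(Jf(J_T)J)_{ii}-a\!\int\! f\,d\mu_a\Big|+\sum_{i\in T}\Big|(Jf(J_T)J)_{ii}-\!\int\! x^2f\,d\mu_a\Big|=o(N).$$

*Proof.* By (2) and uniform approximation, it suffices to treat one polynomial. Removing the signal changes $f(J_T)$ and $Jf(J_T)J$ by matrices of rank $O(r)$ and bounded norm. Their diagonals change by $O(r)$ in $\ell^1$, so we may assume $X_*=0$.

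For a fixed $T$, both errors are $o(N)$ in probability, uniformly in $T$. This follows from Wigner's theorem, from the independence of row $i$ and $J_T$ when $i\notin T$, and from orthogonal invariance when $i\in T$.

On $\{\|J\|_{\rm op}\le C\}$, both errors are $O(1)$-Lipschitz functions of the underlying standard Gaussians. Their Lipschitz extensions exceed $uN$ with probability $e^{-\Omega(u^2N^2)}$. A union bound over the $2^N$ supports finishes the proof. ∎

The signal strength on $T$ is $b(T)=\|X_{*,T}\|_{\rm op}^2/(\Delta N)$, where $X_{*,T}$ keeps the rows in $T$. Fix $\rho<b_0<b_1<1$. Take $\delta\le\varepsilon/2$ so small that
$$(1+\delta)\Delta<\rho,\qquad(1+\delta)\rho\le(\rho+b_0)/2,\qquad \sqrt{1-\delta}\ge b_0 .$$
For a unit vector $e$, the sum $\sum_{i\in T}(x_{*i}\cdot e)^2$ has mean $\rho\ell$, and its law does not depend on $r$. Bernstein's inequality and a finite net give, for large $N$,
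$$\mathbb P(b(T)>b_0)\le e^{-\kappa N}\qquad(\ell\le\ell_2),\tag{4}$$
with $\kappa$ independent of $\delta$.

Next condition on $X_*$, and fix $y>0$ with $y\ge b(T)$. Over unit vectors $e\in\mathbb R^T$, compare the noise part of $e^\top J_Te$ with $2g\cdot e/\sqrt{\Delta N}$, where $g$ is standard Gaussian. Let $\Pi_T$ project onto the range of $X_{*,T}$, and put $q=|\Pi_Te|^2$. The signal part is at most $yq$, while
$$\frac{2g\cdot e}{\sqrt{\Delta N}}\le\frac{|g|^2}{y\Delta N}+y(1-q)+\frac{2|\Pi_Tg|}{\sqrt{\Delta N}} .$$
Sudakov–Fernique therefore bounds the largest eigenvalue by $\mathbb E\lambda_1(J_T)\le y+a/y+o(1)$. The sum of the $k$ largest eigenvalues is $\sqrt{2k/(\Delta N)}$-Lipschitz. Hence, for fixed $k$ and $u>0$ and large $N$,
$$\mathbb P\big(\lambda_k(J_T)>y+a/y+u\mid X_*\big)\le e^{-\Delta ku^2N/8}.\tag{5}$$

### C. The well

Define
$$\mathcal W=\{X:\ \ell<\ell_2,\ b(T)\le b_0,\ \|R\|_F\le\varepsilon\},\qquad \partial=\{X\notin\mathcal W:\ \ell\le\ell_2,\ b(T)\le b_1\}.$$
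It suffices to show that the sampler stays in $\mathcal W$. By (2), one step from $\mathcal W$ leads into $\mathcal W\cup\partial$.

**Lemma 2.** *There is $c_1=c_1(\rho,\Delta,\varepsilon)>0$ such that, for every $\delta$ as above and all large $r$, w.h.p.*
$$\nu(\partial\cap\{|T|=\ell\})\le e^{-c_1N}\beta_\ell\qquad\text{for all }\ell\le\ell_2 .$$

*Proof.* First let $\ell<\ell_2$. Averaging over the noise gives $\mathbb E_We^{H}=e^{N\|R\|_F^2/2\Delta}$. Choose $u>0$ with $(1+u)b_1<1$. If $b(T)\le b_1$, then
$$\int e^{(1+u)N\|R\|_F^2/2\Delta}\,d\gamma_T\le(1-(1+u)b_1)^{-r^2/2}=e^{o(N)} .$$
A state of $\partial$ at this level has $b(T)>b_0$ or $\|R\|_F>\varepsilon$. By (4), the expected weight of these states is at most
$$e^{o(N)}\beta_\ell\,\big(e^{-\kappa N}+e^{-u\varepsilon^2N/2\Delta}\big).$$
Markov's inequality and a union bound over $\ell$ give the claim.

At level $\ell_2$ we have $a\to1+\delta$. For $a=1+\delta$ put
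$$\Phi(z)=\frac{(z-1)^2}4-\frac a2\int\log(z-x)\,\mu_a(dx).$$
By (3), $\Phi(z)\to(3a-4\sqrt a+1-a\log a)/4$ as $z\downarrow2\sqrt a$. This expression vanishes at $a=1$, and its derivative $(2-2/\sqrt a-\log a)/4$ is negative for $a>1$. So we can fix $z>z'>2\sqrt a$ with $\Phi(z)<0$.

Apply (5) with $y=\sqrt{1+\delta}$ and a large $k$ independent of $r$. W.h.p., every $T$ of size $\ell_2$ with $b(T)\le b_1$ has $\lambda_k(J_T)\le z'$. Write $J_T=J'+J''$ with $J'=\min(J_T,z')$. Then $J''$ has rank less than $k$ and bounded norm, so
$$\tfrac12\operatorname{tr}X^\top J''X\le CN\|A\|_{\rm op}\le\tfrac{\Delta N}4\|A-(z-1)I\|_F^2+C'N .$$
By (1) and Lemma 1,
$$\log\int e^Hd\gamma_T\le C'N+\Delta Nr\,\Phi(z)+o(N).$$
This is below $-c_1N$ for large $r$. ∎

The sequence $\beta_\ell$ increases up to $\ell_2$. We now fix $\delta$ so small that also $\beta_{\ell_2}\le e^{c_1N/4}\beta_{\ell_1}$ for large $N$.

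### D. Gaussian structure below level $\ell_1$

Put $y=\sqrt{1-\delta}$. Call $T$ *stable* if $\ell\le\ell_1$ and
$$J_T\preceq\big(1+a-(1-y)^2/2\big)I .$$
Call a stable $T$ *safe* if every set of size at most $\ell_1$ that differs from it in one element is also stable.

For $a\le y^2$ we have $1+a-y-a/y\ge(1-y)^2$. Combine (4), (5) with $k=1$, and Markov's inequality. This gives $c_2\in(0,c_1/4]$, independent of $r$, such that w.h.p. all but a fraction $e^{-2c_2N}$ of the sets at each level $\ell\le\ell_1$ are safe.

We can now choose the remaining parameters:
$$\eta=\min\Big\{\frac{\varepsilon c_2}8,\ \frac12\log\frac{\rho(1-\Delta)}{(1-\rho)\Delta}\Big\},\qquad c=\eta,\qquad t_*=\lfloor e^{cN}\rfloor .$$
Take $a_0\in(0,1-\delta)$ so small that $\beta_{\ell_0}\le e^{\eta N}\beta_0$ for large $N$. A level is *active* if $\ell_0\le\ell<\ell_1$.

For stable $T$ let $G=(1+a-J_T)^{-1}$, so $\|G\|_{\rm op}\le C$. Put $s_i^2=a$ for $i\notin T$ and $s_i^2=a+a^2$ for $i\in T$. Lemma 1, together with (1) and (3) at $z=1+a$, gives
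$$\operatorname{tr}G=\ell+o(N),\qquad\sum_i|(JGJ)_{ii}-s_i^2|=o(N),\tag{6}$$
$$e^H\,d\gamma_T=e^{o(N)}\,e^{-\Delta N\|\Theta\|_F^2/4}\,d\mathcal N(0,G\otimes I_r).\tag{7}$$
In particular, the stable supports at level $\ell$ carry total weight at most $e^{o(N)}\beta_\ell$.

At an active level put $\xi_i=|B_i|/s_i$. Call a state with stable support *typical* if
$$\|\Theta\|_F^2\le C_1,\qquad\sum_i(\xi_i-\sqrt r)^2\le C_1N .\tag{8}$$
Under the Gaussian law in (7), $B_i\sim\mathcal N(0,(JGJ)_{ii}I_r)$. By (6), the sum in (8) then has mean at most $CN$. Its square root is $C$-Lipschitz in the underlying standard Gaussians. We can therefore choose $C_1$, independent of $r$, so that the atypical states with stable support at each active level have weight at most $e^{-c_2N}\beta_\ell$. Typical states satisfy $\|X\|_{\rm op}^2\le CN$.

## III. Analysis of the dynamics

From now on $(X_*,W)$ is fixed and has all the properties found in Section II. Expectations refer to the sampler.

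### A. Time reversal

Call $X\in\mathcal W$ *leaky* if the sampler started there leaves $\mathcal W$ within $t_*$ steps with probability greater than $1/t_*$. Since $\nu$ is invariant, the leaky states have weight at most
$$t_*^2\,\nu(\partial)\le(N+1)\,e^{2cN-3c_1N/4}\beta_{\ell_1}\le e^{-c_2N}\beta_{\ell_1}.$$

A state with stable support is *bad* if one of the following holds:

- its support is not safe;
- it lies in $\partial$;
- it is at an active level and is not typical;
- it is at level $\ell_1$ and is leaky.

The preceding estimates give
$$\nu(\text{bad states at level }\ell)\le4e^{-c_2N}\beta_\ell\qquad(\ell\le\ell_1).\tag{9}$$

Let $\sigma$ be the first time $t$ at which $X^t$ is bad, or its level is $\ell_1$, or $t=t_*$. By induction, all states before $\sigma$ lie in $\mathcal W$ and have safe support, and $X^\sigma$ has stable support.

If $X^\sigma$ is not bad, then it lies in $\mathcal W$, and either $\sigma=t_*$ or $X^\sigma$ is not leaky. By the strong Markov property, Theorem 1 follows from
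$$\mathbb P(X^\sigma\text{ is bad})\le\varepsilon/2.\tag{10}$$

**Lemma 3.** *Let $F_j(X',X)$ be measurable real functions such that*
$$Z(X')=\frac1N\sum_j\int e^{F_j(X',X)}P_j(X',dX)<\infty .$$
*Put $S_t=\sum_{u<t}\big(F_{j_u}(X^{u+1},X^u)-\log Z(X^{u+1})\big)$. For every $\varphi$ with values in $[-\infty,\infty)$ and $\int e^\varphi d\nu<\infty$,*
$$\mathbb E\big(S_\sigma+\varphi(X^\sigma)\big)\le\log\Big(\frac{t_*+1}{\beta_0}\int e^\varphi d\nu\Big).$$

*Proof.* Start the chain from the measure $\nu$, and reverse its first $t$ steps together with their labels $j_u$. By reversibility, this preserves the path measure. Along the reversed path, $e^{S_t}$ is the product of the densities $e^{F_j}/Z$ of a Markov kernel. Hence the integral of $e^{S_t+\varphi(X^t)}$ equals $\int e^\varphi d\nu$. Now use $\delta_0\le\nu/\beta_0$, sum over $t\le t_*$, and apply Jensen's inequality. ∎

For a function $f$ of the state, write
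$$[f]=\frac1N\,\mathbb E\sum_{t<\sigma}f(X^t)\,\mathbf 1\{X^t\text{ is at an active level}\}.$$
Only typical states with stable support contribute. The total time $[1]$ is finite, but we have no useful bound on it. We therefore keep track of all errors proportional to it.

### B. Integration by parts along the trajectory

On a fixed stable support, $\nu$ has density proportional to $e^{-U}$, where
$$U=\tfrac12\|X\|_F^2-H,\qquad\nabla U=G^{-1}X+X\Theta .$$
In equilibrium, $\langle v,\nabla U\rangle-\operatorname{div}v$ has mean zero for any regular vector field $v$. The next lemma is a substitute that holds along our trajectory.

**Lemma 4.** *For each stable $T$ at an active level, let $v$ be a $C^1$ vector field on $\mathbb R^{T\times r}$, and put $D_j=\partial v_j/\partial x_j$. Assume that:*

1. *$\|v\|_F^2\le N$ at typical states;*
2. *$\|D_j\|_{\rm op}\le1/2$ on every segment joining two typical states with support $T$ that agree outside row $j$.*

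*Let $w=w(\Theta)\in[0,1]$ be a Lipschitz function that does not depend on $N$. Then*
$$\Big[w\Big(\langle v,\nabla U\rangle-\sum_j\operatorname{tr}D_j-C\|v\|_F^2-\sum_j\|D_j\|_F^2\Big)\Big]\le CN+o(N)[1].$$

*Proof.* For typical $X$ and $j\in T$, let $\tilde X$ be $X$ with $x_j$ replaced by $x_j-v_j(X)$. Put
$$g_j=U(X)-U(\tilde X)+\log\det(I-D_j),$$
and set $g_j=-\infty$ at atypical states. With the other rows fixed, assumption 2 makes $x_j\mapsto x_j-v_j$ injective on the typical states. A change of variables shows that $e^{g_j}$ has mean at most $1$ under the posterior law of $x_j$, given the other rows and $x_j\neq0$.

Between $X$ and $\tilde X$ we have $\|\cdot\|_{\rm op}^2\le CN$, so the Hessian of $U$ in $x_j$ has norm at most $C$ there. Also $\log\det(I-D)\ge-\operatorname{tr}D-\|D\|_F^2$ when $\|D\|_{\rm op}\le1/2$. Thus
$$g_j\ge v_j\cdot\nabla_jU-C|v_j|^2-\operatorname{tr}D_j-\|D_j\|_F^2 ,$$
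and it remains to bound $[w\sum_{j\in T}g_j]$.

Let $\bar g_j$ be $g_j$ clipped to the interval from $-\log N$ to $\log N$. Let $w_j=w(\Theta-x_jx_j^\top/(\Delta N))$, which does not depend on $x_j$ once $T$ is fixed. For $j\in T$, with $T$ stable and active, define
$$u_j=w_j\bar g_j-N^{-1/2},\qquad u_j'=\tfrac12g_j\mathbf 1\{g_j>\log N\}-N^{-1/2}.$$
Set both to zero in all other cases.

The conditional mean of $e^{\bar g_j}$ is at most $1+1/N$, so Jensen's inequality gives $P_je^{u_j}\le1$. The bound $e^{g_j/2}\le N^{-1/2}e^{g_j}$ on $\{g_j>\log N\}$ gives $P_je^{u_j'}\le1$.

Apply Lemma 3 with $F_j(X',X)=u_j(X)$, so that $Z\le1$. Take $\varphi=0$ on stable supports and $\varphi=-\infty$ elsewhere. By (7), $\int e^\varphi d\nu\le e^{o(N)}$. Averaging over the label $j_t$ gives $[\sum_ju_j]\le CN$. In the same way, $[\sum_ju'_j]\le CN$.

Finally, $wg_j\le w\bar g_j+g_j\mathbf 1\{g_j>\log N\}$. At typical states, $\sum_j|w-w_j|$ is bounded uniformly in $N$. Hence
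$$w\sum_jg_j\le\sum_ju_j+2\sum_ju'_j+o(N),$$
which proves the lemma. ∎

**Lemma 5.** $[\|\Theta\|_F^2]\le C+o(1)[1]$.

*Proof.* Take $v=\theta GX\Theta$, with $\theta>0$ a small constant. Then
$$D_j=\theta G_{jj}\Theta+D_j',\qquad\|D_j'\|_{\rm op}\le C\theta\,|x_j|\,|(GX)_j|/N .$$
The bound $\|X\|_{\rm op}^2\le CN$ persists on segments between typical states. So the assumptions of Lemma 4 hold for small $\theta$ independent of $r$. The terms $D_j'$ contribute $O(r^2)$ in total.

Since $G\succeq0$ and $X^\top X=\ell I+\Delta N\Theta$,
$$\langle v,\nabla U\rangle\ge\theta\ell\operatorname{tr}\Theta+\theta\Delta N\|\Theta\|_F^2 .$$
By (6), $\sum_j\operatorname{tr}D_j=\theta\ell\operatorname{tr}\Theta+o(N)$. The two quadratic terms are at most $C\theta^2N\|\Theta\|_F^2+o(N)$. Apply Lemma 4 with $w=1$ and $\theta$ small. ∎

### C. The limit of large rank

At active levels the support changes at a rate exponentially small in $r$. We need this rate with small *relative* error.

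Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^r$, and put $Q(\xi)=\min\{\mathbb P(\chi\le\xi),\mathbb P(\chi\ge\xi)\}$. Given a function of the level $\tau\in(0,e^{-\kappa r}]$, set
$$m(\xi)=\min\{1,\tau/Q(\xi)\}.$$
Call a continuous function $f$ *admissible* if $|f|\le m$ and $\mathbb E|f(\chi)|\le6\tau$. Every continuous monotone $f$ with values in $[0,1]$ and mean at most $\tau$ is admissible. So is $m^{3/2}$, because $Q(\chi)$ is uniform on $[0,1/2]$.

**Lemma 6.** *Let $w$ be as in Lemma 4, and let $f_1,\dots,f_N$ be admissible functions, which may depend on $T$. Then*
$$\Big[\frac wN\sum_i\big(f_i(\xi_i)-\mathbb Ef_i(\chi)\big)\Big]\le o_r(1)\big(1+[w\tau]\big)+o(1)[1].$$

*Proof.* *Step 1: Stein's equation.* The density of $\chi$ is proportional to $e^{-V}$, where $V(\xi)=\xi^2/2-(r-1)\log\xi$. We have $V''\ge1$, and the mode is $\sqrt{r-1}$. For admissible $f$, put $\bar f=f-\mathbb Ef(\chi)$ and
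$$h(\xi)=e^{V(\xi)}\int_\xi^\infty\bar fe^{-V}=-e^{V(\xi)}\int_0^\xi\bar fe^{-V}.$$
Then $V'h-h'=\bar f$.

To bound $h$, use the integral over the side of $\xi$ away from the mode. On that side, $e^{V(\xi)}\int e^{-V}\le C/(1+|V'(\xi)|)$, and the conditional mean of $|\bar f|$ is at most $\min\{2,12\tau/Q(\xi)\}$. Also $|\bar f|\le4m$ and $\sqrt{r-1}/\xi\le2(1+|V'|)$. Therefore
$$|h|\le\frac{Cm}{1+|V'|},\qquad|h'|+\sqrt{r-1}\,\frac{|h|}{\xi}\le Cm .$$

Let $h_i$ correspond to $f_i$, and define on $\mathbb R^r$
$$\psi_i(x)=s_i^{-1}h_i(|x|/s_i)\,x/|x| .$$
This field is $C^1$, including at the origin, where $h(\xi)/\xi$ and $h'(\xi)$ have the same limit. With $\xi=|x|/s_i$,
$$x\cdot\psi_i-s_i^2\operatorname{div}\psi_i=\bar f_i(\xi),\qquad\|D\psi_i\|_F\le Cm(\xi).\tag{11}$$

By the central limit theorem for $\chi-\sqrt r$, for each fixed $L$,
$$\sup_{|\xi-\sqrt r|\le L}m(\xi)=o_r(1).\tag{12}$$
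Outside this interval, $|V'|\ge L-1$. The bound on $h$ thus gives
$$|\psi_i|^2\le o_r(1)\,m(\xi)^{3/2}.\tag{13}$$

*Step 2: the vector field.* Let $\psi$ be the matrix with rows $\psi_i(B_i)$, and take $v=\theta GJ\psi$ with $\theta\ge1$. Write $m_i=m(\xi_i)$ and $\Omega=\sum_im_i^{3/2}\le N$. By (13),
$$\|v\|_F^2\le\theta^2o_r(1)\,\Omega .$$
The diagonal blocks of the derivative are
$$D_j=\theta\sum_iM_{ji}\,D\psi_i(B_i),\qquad M_{ji}=(GJ)_{ji}J_{ij}.$$
We have $\sum_jM_{ji}=(JGJ)_{ii}$, and $\sum_j|M_{ji}|\le C$ by Cauchy–Schwarz.

On a segment as in Lemma 4, $B$ moves by at most $C\sqrt N$ in Frobenius norm. Hence $\sum_i(\xi_i-\sqrt r)^2\le CN$ along it. By (12) and Chebyshev's inequality, $N^{-1}\sum_im_i^2=o_r(1)$ there. Hölder's inequality with exponents $2,4,4$ and (2) give
$$\sum_i|M_{ji}|\,m_i^{1/2}\le C\Big(\frac1N\sum_im_i^2\Big)^{1/4}=o_r(1).$$
It follows that $\|D_j\|_{\rm op}\le\theta\,o_r(1)$. By Cauchy–Schwarz,
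$$\sum_j\|D_j\|_F^2\le C\theta^2\sum_j\Big(\sum_i|M_{ji}|m_i^{1/2}\Big)\Big(\sum_i|M_{ji}|m_i^{3/2}\Big)\le\theta^2o_r(1)\,\Omega .$$
So Lemma 4 applies, provided that $\theta$ is fixed or grows slowly enough with $r$.

*Step 3: conclusion.* By (6) and (11),
$$\langle v,G^{-1}X\rangle-\sum_j\operatorname{tr}D_j=\theta\sum_i\bar f_i(\xi_i)+o(N).$$
Moreover $|\langle v,X\Theta\rangle|\le\|v\|_F^2+CN\|\Theta\|_F^2$. Lemmas 4 and 5 now give
$$\Big[\frac wN\sum_i\bar f_i(\xi_i)\Big]\le\frac C\theta+\theta\,o_r(1)\Big[\frac{w\Omega}N\Big]+o(1)[1].\tag{14}$$
First take $\theta=1$ and $f_i=m^{3/2}$. Moving the $\Omega$ term to the left yields
$$[w\Omega/N]\le C(1+[w\tau])+o(1)[1].$$
Insert this into (14), and let $\theta\to\infty$ slowly with $r$. ∎

### D. Entropy produced by the support

Put $d_\ell=\log(\beta_{\ell+1}/\beta_\ell)-\eta$ for $\ell_0\le\ell\le\ell_1$, and $d_\ell=0$ otherwise. The nonzero values lie between $\eta$ and $C$. For a state at level $\ell$, let $\Psi(X)=\sum_{k<\ell}d_k$. Our choice of $a_0$ gives
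$$\Psi(X)\ge\log(\beta_\ell/\beta_0)-2\eta N\qquad(\ell\le\ell_1).\tag{15}$$

We will use Lemma 3 with $F_j(X',X)=\Psi(X')-\Psi(X)$. Let $p_i$ be the probability that an update of row $i$ changes the support. Then
$$1-Z=\frac1N\sum_i\alpha_ip_i,\qquad\alpha_i=\begin{cases}1-e^{-d_\ell},&i\notin T,\\ 1-e^{d_{\ell-1}},&i\in T.\end{cases}$$
Below level $\ell_0$ we have $Z=1$.

**Lemma 7.** $[1-Z]\ge-o_r(1)$ *for all large $N$.*

*Proof.* *Step 1: the update probabilities.* The conditional law of row $i$ is proportional to
$$P_0(dx)\exp\Big((B_i-J_{ii}x_i)\cdot x-\tfrac12x^\top\Big(A-\frac{x_ix_i^\top}{\Delta N}-J_{ii}I\Big)x-\frac{|x|^4}{4\Delta N}\Big).$$
At a typical state, all but $o(N)$ rows have $|x_i|,|B_i|\le N^{1/10}$. The other rows contribute $o(1)$ to $1-Z$, and we absorb them in the error terms. By (2), $|J_{ii}|\le CN^{-1/4}$. For the remaining rows, the log-odds of a nonzero outcome are therefore
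$$\Lambda_i=\log\frac\rho{1-\rho}+\frac12B_i^\top(I+A)^{-1}B_i-\frac12\log\det(I+A)+o(1).$$
Let $\Lambda^0(B_i)$ be this expression with $A=aI$ and without the error term.

Let $q_0$ and $q_1$ be the densities of $\mathcal N(0,aI_r)$ and $\mathcal N(0,(a+a^2)I_r)$. Then $e^{\Lambda^0}=\rho q_1/((1-\rho)q_0)$. Define
$$\tau=\int\frac{q_0q_1}{(1-\rho)q_0+\rho q_1}.$$
We have $\int\min(q_0,q_1)\le\tau\le C\int\sqrt{q_0q_1}$. Since $a_0\le a\le1$, this gives $e^{-Cr}\le\tau\le e^{-\kappa r}$ for large $r$.

Let $f_i(\xi_i)$ be the value of $p_i$ computed from $\Lambda^0$. Each $f_i$ is monotone. Its mean is $\rho\tau$ for $i\notin T$ and $(1-\rho)\tau$ for $i\in T$, so it is admissible. Using $d_{\ell-1}\le d_\ell+O(1/N)$ and the definition of $d_\ell$,
$$\frac1N\sum_i\alpha_i\,\mathbb Ef_i(\chi)\ge\tau\Big((1-e^{-d_\ell})(1-e^{-\eta})\,\rho\,\frac{N-\ell}N-o(1)\Big)\ge\kappa\tau.\tag{16}$$

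Choose a Lipschitz weight $w$ with $w=0$ for $\|\Theta\|_F\le r^{-3}$ and $w=1$ for $\|\Theta\|_F\ge2r^{-3}$. By Lemma 5,
$$[w]\le Cr^6+o(1)[1].\tag{17}$$

*Step 2: states with $w<1$.* Here $|\Lambda_i-\Lambda^0|\le Cr^{-3}(|\Lambda^0|+r)$ for large $N$. If $|\Lambda^0|\le r^2$, then $p_i=(1+O(1/r))f_i(\xi_i)$. Otherwise $\Lambda^0>r^2$, and $|p_i-f_i(\xi_i)|\le e^{-r^2/2}$. In both cases,
$$\alpha_ip_i\ge(\alpha_i-C/r)f_i(\xi_i)-Ce^{-r^2/2}.$$
Apply Lemma 6 with weight $1-w$ to a fixed small multiple of the functions $-(\alpha_i-C/r)f_i$. With (16), this gives
$$[(1-w)(1-Z)]\ge\kappa[(1-w)\tau]-o_r(1)(1+[\tau])-o(1)[1].\tag{18}$$

*Step 3: states with $w>0$.* Only rows $i\in T$ can contribute negatively. By convexity and (8),
$$\Lambda_i\ge\Lambda^0(B_i)-|B_i|\,|\Theta B_i|-C\sqrt r .$$
The quantity $a-\log(1+a)$ is bounded away from zero for $a_0\le a\le1$. So there is a constant $u>0$ such that $\Lambda_i\ge\kappa r$ whenever $i\in T$, $\xi_i^2\ge(1-u)r$ and $|\Theta B_i|\le u\sqrt r$.

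Let $\tilde f$ be continuous and decreasing, equal to $1$ for $\xi^2\le(1-u)r$ and to $0$ for $\xi^2\ge(1-u/2)r$. Its mean $\tilde\tau$ is at most $e^{-\kappa r}$, and
$$p_i\le\tilde f(\xi_i)+\frac{|\Theta B_i|^2}{u^2r}+e^{-\kappa r}\qquad(i\in T).$$
For the first term, use Lemma 6 with $\tilde\tau$ in place of $\tau$, followed by (17). For the second, use $\sum_i|\Theta B_i|^2\le CN\|\Theta\|_F^2$ and Lemma 5. For the third, use (17). Together these give
$$[w(1-Z)]\ge-o_r(1)-o(1)[1].\tag{19}$$

*Step 4: conclusion.* By (17), $[w\tau]\le o_r(1)+o(1)[1]$. Adding (18) and (19),
$$[1-Z]\ge(\kappa-o_r(1))[\tau]-o_r(1)-o(1)[1].$$
Since $[1]\le e^{Cr}[\tau]$, the first term absorbs the last one when $r$ is large and fixed and $N\to\infty$. ∎

**Proof of Theorem 1.** Apply Lemma 3 with $F_j(X',X)=\Psi(X')-\Psi(X)$. The terms $F$ telescope. Since $-\log Z\ge1-Z$, $Z(0)=1$ and $Z\le C$, Lemma 7 gives
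$$\mathbb ES_\sigma\ge\mathbb E\Psi(X^\sigma)+N[1-Z]-C\ge\mathbb E\Psi(X^\sigma)-o_r(1)N-C .$$
On states with stable support take
$$\varphi(X)=-\log\beta_\ell+c_2N\,\mathbf 1\{X\text{ is bad}\},$$
and put $\varphi=-\infty$ elsewhere. By (7) and (9), $\int e^\varphi d\nu\le e^{o(N)}$.

Insert these bounds and (15) into Lemma 3. The terms $\log\beta_\ell$ and $\log\beta_0$ cancel, leaving
$$c_2\,\mathbb P(X^\sigma\text{ is bad})\le2\eta+c+o_r(1)+o(1).$$
Since $c=\eta\le\varepsilon c_2/8$, this proves (10) for large $r$ and then large $N$. ∎

## IV. Conclusions

At large fixed rank, the Gauss–Bernoulli model separates Gibbs sampling from PCA and AMP by an unbounded factor in the noise level. The sampler uses the true prior and the true noise variance, and starts at the prior mean. It still needs exponential time to correlate with the signal.

The proof does not solve the dynamics. It determines the rates at which rows enter and leave the support, and time reversal turns those rates into the entropy needed for a bottleneck argument.

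The theorem concerns large rank and the start $X^0=0$, and its failure probability is made small by increasing $r$. It does not cover a start drawn from the prior, or the rank-one model of [6]. In rank one, support changes are not rare, so Lemma 6 would need a replacement.
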